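# Tight Admissible Heuristics for Consensus Maximisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum consensus can be solved exactly by A* search, provided that the search is guided by an admissible heuristic, i.e., a lower bound on the number of outliers. The heuristic of Chin, Purkait, Eriksson and Suter can be too small by a factor approaching $p+1$, where $p$ is the number of parameters. We construct admissible heuristics that are provably tighter. Suppose first that $p$ is fixed and the $N$ inlier regions are convex and of bounded algebraic complexity, as in linear regression, triangulation and homography fitting. For every fixed $\eta>0$, we attain the factor $1+\eta$ deterministically in $\mathcal O(N)$ time on a real RAM, however many outliers there are. For unrestricted $p$ and arbitrary closed convex regions, we attain the factor $\mathcal O(1+p/\log N)$ with a polynomial expected number of convex subproblems. The second method is randomised, but its output is always correct. Both methods also return an estimate whose outlier count is within the stated factor of the bound. Our results are theoretical, and the constants are large.

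## 1. Introduction

Robust geometric fitting is commonly posed as consensus maximisation. We are given measurements $\mathcal X$, which we identify with their indices $1,\dots,N$, together with residuals $r_i$ and a threshold $\epsilon$. Maximising the number of inliers is the same as computing

$$k=\min_{\theta\in\mathbb R^p}\ |\{i\in\mathcal X : r_i(\theta)>\epsilon\}|. \tag{1}$$

Chin et al. [12] solve (1) for pseudoconvex residuals by A* search on a tree of bases. They prove that the search is optimal if its heuristic never overestimates the number of outliers that remain, and that their heuristic $h_{ins}$ has this property. They also point to tighter heuristics as the way forward.

There is a structural obstacle to tightening $h_{ins}$. It counts disjoint infeasible subsets, and no such count can guarantee a factor below $p+1$ (Sec. 2.2). Random sampling can find estimates that are much closer to optimal. However, the failure of sampling to find a better estimate does not prove that none exists, so it does not by itself give an admissible bound.

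In this paper we overcome the factor $p+1$ while keeping admissibility. Our algorithms return an integer $h\le k$ and an estimate with at most $\alpha h$ outliers. For $0<\eta\le1$, write $u=\eta^{-1}\log_2(2/\eta)$.

- **Fixed dimension (Theorems 2 and 3).** For convex inlier regions of bounded algebraic complexity, we obtain $\alpha=1+\eta$ deterministically in $\mathcal O(Nu^{\mathcal O(p^2)})$ time on a real RAM. For polyhedral regions with a bounded number of facets, the time is $\mathcal O(Nu^{p+1})$.
- **Any dimension (Theorem 4).** For closed convex inlier regions and any integer $t\ge\log_2N$, a zero-error algorithm obtains $\alpha=\mathcal O(1+p/t)$ by solving an expected $2^{\mathcal O(t)}$ convex subproblems.

### 1.1. Related work

The search tree in [12] is due to Matoušek [21], whose method solves (1) in $\mathcal O(Nk^{p+1})$ time for fixed $p$. Chan [9] gave faster exact algorithms for halfspaces in two and three dimensions. When $p$ is part of the input, the problem is NP-hard [11]. Cai et al. [8] accelerated the search by pruning, and observed that $h_{ins}$ is limited by the size of the bases that it removes.

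The closest work to our first result is by Aronov and Har-Peled [4]. For halfspaces they find a $(1+\eta)$-approximate solution in $\mathcal O(N(\eta^{-2}\log N)^{p+1})$ expected time, with faster but still superlinear variants for $p\le3$. Their answer is correct with high probability. The factor $1+\eta$ is therefore not new. Our contribution is to reach it deterministically and in linear time, and for nonlinear regions as well. On a line, a linear time 4-approximation appears in [17]. Additive approximations, with error $\eta N$, are studied in [20, 22], but these give no useful bound when $k<\eta N$.

For linear inequalities in unrestricted dimension, Amaldi and Kann [3] obtain the factor $p+1$ in polynomial time. For linear equations, Berman and Karpinski [6] obtain $\mathcal O(p/\log N)$ by Monte Carlo sampling, and Alon et al. [2] give deterministic variants. The sampling lemma [16] carries the Monte Carlo approach over to convex constraints, but does not certify the result. To our knowledge, Theorem 4 gives the first bound for convex constraints, or even linear inequalities, that has polynomial expected cost, is always valid, and is within a factor $o(p)$ when $N>p$.

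We borrow several ideas. Recursing on the violators of a coarse solution is due to Clarkson [13], and was derandomised by Chazelle and Matoušek [10] for problems without outliers. Iterated Radon points come from Clarkson et al. [14], and we use them much as majority votes are used in boosting [23]. Using expander walks to avoid a sequence of small sets follows [1, 19]. Lemma 3 is a tail bound of the kind proved in [15, 16].

## 2. Background

### 2.1. Solvable problems

The *inlier region* of datum $i$ is

$$K_i=\{\theta\in\mathbb R^p: r_i(\theta)\le\epsilon\},$$

intersected with any convex side constraints, such as chirality. Pseudoconvex residuals have convex inlier regions, and we assume convexity throughout. Our heuristics need no general position assumption.

**Definition 1 (Simple and polyhedral regions)** Fix a constant $\Delta$. A convex set is *simple* if it is defined by a Boolean combination of at most $\Delta$ polynomial inequalities of degree at most $\Delta$. It is *polyhedral* if it is the intersection of at most $\Delta$ closed halfspaces.

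**Linear regression** The residual $|b_i-\theta^T\mathbf a_i|$ gives a slab, which is polyhedral.

**Triangulation and homography fitting** The Euclidean reprojection error gives a second order cone constraint, so the regions are simple. If chirality is imposed as a positive lower bound on the depth, they are also closed. With that convention, the $\ell_1$ and $\ell_\infty$ reprojection errors give polyhedral regions.

For $\mathcal Y\subseteq\mathcal X$ and a nonempty set $H\subseteq\mathbb R^p$, define

$$\mathcal V_{\mathcal Y}(\theta)=\{i\in\mathcal Y:\theta\notin K_i\},\qquad v_{\mathcal Y}(\theta)=|\mathcal V_{\mathcal Y}(\theta)|,\qquad k(\mathcal Y,H)=\min_{\theta\in H}v_{\mathcal Y}(\theta).$$

We omit the subscript when $\mathcal Y=\mathcal X$. We put $K(\mathcal Y)=\bigcap_{i\in\mathcal Y}K_i$, with $K(\emptyset)=\mathbb R^p$, and call $\mathcal Y$ *feasible* if $K(\mathcal Y)\neq\emptyset$.

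### 2.2. Admissibility and tightness

At a basis $\mathcal B$, the search in [12] needs a lower bound on $h^*(\mathcal B)$, which is the value of (1) on the data covered by $\mathcal B$. This is again an instance of (1), so we describe our heuristics for $\mathcal X$ itself.

**Definition 2 (Tightness)** A heuristic is *$\alpha$-tight* if it always returns an integer $h$ and an estimate $\theta$ with

$$0\le h\le k\le v(\theta)\le\alpha h. \tag{2}$$

In particular, it is admissible.

The heuristic $h_{ins}$ discards disjoint infeasible sets of at most $p+1$ data, leaves a feasible set, and counts the discarded sets. It is thus $(p+1)$-tight.

That factor cannot be lowered (cf. [8]). Take regression data in which every $p$ of the equations $\theta^T\mathbf a_i=b_i$ have a common solution, but no $p+1$ do. For small $\epsilon$ we have $k=N-p$, and every infeasible set has at least $p+1$ members. Any packing of infeasible sets, even a fractional one, then has size at most $N/(p+1)$.

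### 2.3. Convexity and deterministic sampling

In this subsection and in Sec. 3, $p$ and $\Delta$ are fixed, and "bounded" means bounded in terms of them. We count operations on a real RAM that can extract roots of polynomials of bounded degree.

By Radon's theorem, any list $\theta_1,\dots,\theta_{p+2}\in\mathbb R^p$ splits into two parts whose convex hulls share a point $\rho$. Such a *Radon point* is found by solving a linear system. A convex set that misses $\rho$ must miss a point from each part, which gives the following.

**Property 1 (Radon points)** The point $\rho$ lies in the convex hull of the $\theta_t$, and for every $\mathcal Y$,

$$\mathcal V_{\mathcal Y}(\rho)\subseteq\bigcup_{s<t}\big(\mathcal V_{\mathcal Y}(\theta_s)\cap\mathcal V_{\mathcal Y}(\theta_t)\big).$$

**Property 2 (Real algebra [5])** For fixed $d$, any $m$ polynomials of bounded degree in $d$ variables realise $\mathcal O(m^d)$ sign vectors. These can be listed in $\mathcal O(m^{d+1})$ time, and a point realising a given one can be found in $\mathcal O(m^{\mathcal O(d)})$ time. Quantifiers can be eliminated from a first order formula of bounded size in constant time.

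Consider a family of subsets of $\mathcal Y$, called *ranges*. A set $\mathcal A\subseteq\mathcal Y$ is a *$(1/r)$-approximation* if every range occupies the same fraction of $\mathcal A$ as of $\mathcal Y$, up to an additive $1/r$. It is a *$(1/r)$-net* if it meets every range with more than $|\mathcal Y|/r$ members.

**Property 3 (Deterministic sampling [7])** Let the ranges be indexed by a fixed number $d$ of real parameters. Suppose the membership of each datum is decided by the signs of a bounded number of bounded degree polynomials in these parameters. Then for $r\ge2$ one can deterministically compute

- a $(1/r)$-approximation of size $\mathcal O(r^2\log r)$ in $\mathcal O(|\mathcal Y|(r^2\log r)^d)$ time;
- a $(1/r)$-net of size $\mathcal O(r\log r)$ in $\mathcal O(|\mathcal Y|(r\log r)^d)$ time.

The subsystem oracle required in [7] is supplied by Property 2.

## 3. Linear time heuristics in fixed dimension

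Assume that the inlier regions are simple. By Property 1, a good estimate can be assembled from $p+2$ mediocre ones, provided that their outlier sets overlap little. We use this first to reach a constant factor in linear time, and then to reduce the factor to $1+\eta$.

We need the constants

$$J=\binom{p+2}{2},\qquad c=6(p+1)J,\qquad \sigma=\frac{3(p+1)^2}{r},\qquad a=(p+2)\big(1+(p+1)(1+\log_2r)\big).$$

Here $r$ is an integer depending only on $p$, chosen so large that

$$r\ge(p+1)c\quad\text{and}\quad a^2\sigma\le1. \tag{3}$$

This is possible because $a^2\sigma\to0$ as $r\to\infty$.

### 3.1. Convex envelopes

The estimates with few outliers form a complicated nonconvex set. It can, however, be enclosed in a convex set with a short description, whose points still have few outliers.

**Lemma 1** Let $b>0$ and $|\mathcal Y|\le rb$. In $\mathcal O(|\mathcal Y|+1)$ time one can compute a convex semialgebraic set $E(\mathcal Y,b)$ of bounded complexity such that

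1. if $v_{\mathcal Y}(\theta)\le b$, then $\theta\in E(\mathcal Y,b)$;
2. if $\theta\in E(\mathcal Y,b)$, then $v_{\mathcal Y}(\theta)\le3(p+1)b$.

**Proof** If $\mathcal Y$ is empty, take $\mathbb R^p$. Otherwise compute a $(1/r)$-approximation $\mathcal A$ for the ranges $\mathcal V_{\mathcal Y}(\theta)$. The function $\hat v(\theta)=|\mathcal Y|\,v_{\mathcal A}(\theta)/|\mathcal A|$ differs from $v_{\mathcal Y}(\theta)$ by at most $|\mathcal Y|/r\le b$. Put

$$G=\{\theta:\hat v(\theta)\le2b\},\qquad E(\mathcal Y,b)=\operatorname{conv}G.$$

The first claim is immediate. Every point of $G$ has at most $3b$ outliers in $\mathcal Y$. By Carathéodory's theorem, each $\theta\in\operatorname{conv}G$ is a convex combination of $p+1$ points of $G$. An outlier of $\theta$ is an outlier of one of these points, which proves the second claim.

Since $|\mathcal A|$ is bounded, $G$ has bounded complexity. Carathéodory's theorem expresses $\operatorname{conv}G$ by a formula of bounded size, so Property 2 applies. ■

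### 3.2. Reaching a constant factor

Alg. 1 consists of two routines that call each other. Each takes a data set $\mathcal Y$ and a nonempty convex set $H$, stored as an intersection of convex sets of bounded complexity. The routine COARSE reduces the amount of data at the price of a worse factor. The routine FINE restores the factor, so that the losses do not accumulate through the recursion.

---

**Algorithm 1** Constant factor estimation.

COARSE$(\mathcal Y,H)$

1. Set $H'\leftarrow H\cap E(\mathcal Y,|\mathcal Y|/r)$. If $H'=\emptyset$, return any point of $H$.
2. Set $\mathcal U_1\leftarrow\emptyset$.
3. For $t=1,\dots,p+2$, set $\theta_t\leftarrow$ FINE$(\mathcal U_t,H')$ and $\mathcal U_{t+1}\leftarrow\mathcal U_t\cup\mathcal V_{\mathcal Y}(\theta_t)$.
4. Return a Radon point of $\theta_1,\dots,\theta_{p+2}$.

FINE$(\mathcal Y,H)$

1. If $\mathcal Y=\emptyset$, return any point of $H$.
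2. Set $\theta_1\leftarrow$ COARSE$(\mathcal Y,H)$ and $g\leftarrow v_{\mathcal Y}(\theta_1)$. If $g=0$, return $\theta_1$.
3. For each $b=g/2^j$ with $j=0,\dots,\lfloor\log_2r\rfloor$:
   - Set $H_1\leftarrow H$.
   - For $t=1,\dots,p+1$:
     - Set $\mathcal V_t\leftarrow\mathcal V_{\mathcal Y}(\theta_t)$. If $|\mathcal V_t|>rb$, abandon this $b$.
     - Set $H_{t+1}\leftarrow H_t\cap E(\mathcal V_t,b)$. If $H_{t+1}=\emptyset$, abandon this $b$.
     - Set $\theta_{t+1}\leftarrow$ COARSE$(\mathcal Y,H_{t+1})$.
   - Record a Radon point of $\theta_1,\dots,\theta_{p+2}$.
4. Among $\theta_1$ and the recorded points, return one with the least $v_{\mathcal Y}$.

---

**Theorem 1** Let $p$ be fixed, the regions simple, and $|\mathcal Y|\le N$. Let $H\neq\emptyset$ be an intersection of $m$ convex sets of bounded complexity. Then FINE$(\mathcal Y,H)$ returns $\theta\in H$ with $v_{\mathcal Y}(\theta)\le c\,k(\mathcal Y,H)$, in $\mathcal O(N(m+1)^{\mathcal O(p)})$ time.

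**Proof** We show by induction on $|\mathcal Y|$ that both routines return points of $H$, with factor $r$ for COARSE and factor $c$ for FINE. For $\mathcal Y=\emptyset$, FINE is correct and COARSE is never called. Otherwise let $\kappa=k(\mathcal Y,H)$ be attained at $\theta^*\in H$.

*Correctness of COARSE.* By Lemma 1, every point of $H'$ has at most $3(p+1)|\mathcal Y|/r$ outliers in $\mathcal Y$. Proceeding through the calls in order, we get $|\mathcal U_t|\le\sigma|\mathcal Y|<|\mathcal Y|$ and $\theta_t\in H'$ for all $t\le p+2$. Thus the induction hypothesis applies to each call, and the output lies in $H$.

If $\kappa>|\mathcal Y|/r$, any output has at most $|\mathcal Y|<r\kappa$ outliers. Otherwise $\theta^*\in H'$, so $k(\mathcal U_t,H')\le\kappa$ and $v_{\mathcal U_t}(\theta_t)\le c\kappa$. By Property 1, each outlier of the output $\rho$ is an outlier of some $\theta_t$ and of an earlier point, so it belongs to $\mathcal V_{\mathcal U_t}(\theta_t)$. Hence

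$$v_{\mathcal Y}(\rho)\le\sum_{t=2}^{p+2}v_{\mathcal U_t}(\theta_t)\le(p+1)c\kappa\le r\kappa.$$

*Correctness of FINE.* All candidates lie in $H$ by convexity. We have $\kappa\le g\le r\kappa$, and may assume $g>0$. One of the values of $b$ then satisfies $\kappa\le b<2\kappa$. Fix this value.

Suppose $\theta^*\in H_t$, as is true for $t=1$. The guarantee for COARSE gives $|\mathcal V_t|\le r\kappa\le rb$. Moreover $v_{\mathcal V_t}(\theta^*)\le\kappa\le b$, so $\theta^*\in H_{t+1}$. This $b$ is therefore never abandoned.

For $s<t$ we have $\theta_t\in H_t\subseteq E(\mathcal V_s,b)$, whence

$$|\mathcal V_{\mathcal Y}(\theta_s)\cap\mathcal V_{\mathcal Y}(\theta_t)|\le3(p+1)b\le6(p+1)\kappa.$$

Summing over the $J$ pairs, Property 1 shows that the recorded point has at most $c\kappa$ outliers.

*Running time.* Through COARSE, a call of FINE makes at most $a$ further calls of FINE, each on at most a fraction $\sigma$ of its data. The total size of the data sets at depth $j$ is at most $(a\sigma)^jN\le2^{-j}N$ by (3). The depth is at most $1+\log_{1/\sigma}N$. As $a\le\sigma^{-1/2}$, there are $\mathcal O(\sqrt N)$ calls. All envelopes, outlier sets and Radon points thus cost $\mathcal O(N)$ in total.

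Each level adds at most $p+2$ envelopes to $H$. An envelope is built from the data alone, so its complexity does not grow with the depth. By Property 2, all emptiness tests and choices of points cost $\mathcal O(\sqrt N(m+1+\log N)^{\mathcal O(p)})$, which is within the stated bound. ■

### 3.3. Tree search over forced inliers

The estimate from Theorem 1 has only $\mathcal O(k)$ outliers. A net of constant size for this set therefore controls it up to an error of $\eta k$. We branch on which members of the net are true inliers.

A range will consist of the data that are inliers of one estimate and outliers of another:

$$\mathcal D(\theta,\theta')=\mathcal V(\theta')\setminus\mathcal V(\theta). \tag{4}$$

Put $\nu=\lceil cJ/\eta\rceil$. Each node of the tree has a depth $t$ and a feasible set $\mathcal S$ of forced inliers. The root has $t=1$ and $\mathcal S=\emptyset$.

---

**Algorithm 2** Processing a node $(\mathcal S,t)$.

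1. Set $\theta_t\leftarrow$ FINE$(\mathcal X,K(\mathcal S))$.
2. If $t=p+2$, record a Radon point of the estimates $\theta_1,\dots,\theta_{p+2}$ on the path from the root, and stop.
3. Compute a $(1/\nu)$-net $\mathcal A_t$ of $\mathcal V(\theta_t)$ for the ranges (4), restricted to $\mathcal V(\theta_t)$.
4. For each distinct set $\mathcal Q=\mathcal A_t\setminus\mathcal V(\theta)$ with $\theta\in\mathbb R^p$, process the child $(\mathcal S\cup\mathcal Q,t+1)$ if $\mathcal S\cup\mathcal Q$ is feasible.

---

The heuristic returns the recorded point $\hat\theta$ with the fewest outliers, together with

$$h=\lceil v(\hat\theta)/(1+\eta)\rceil. \tag{5}$$

**Theorem 2** For fixed $p$, simple regions and $0<\eta\le1$, this deterministic heuristic is $(1+\eta)$-tight. It takes $\mathcal O(Nu^{\mathcal O(p^2)})$ time.

**Proof** Let $v(\theta^*)=k$. Follow the path that always chooses $\mathcal Q=\mathcal A_t\setminus\mathcal V(\theta^*)$. At each of its nodes $\theta^*\in K(\mathcal S)$. Hence the path reaches depth $p+2$, and $v(\theta_t)\le ck$ along it by Theorem 1.

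Let $s<t$. Every member of $\mathcal A_s$ that is an inlier of $\theta^*$ has been forced, so it is an inlier of $\theta_t$. The range $\mathcal D(\theta^*,\theta_t)\cap\mathcal V(\theta_s)$ therefore misses the net $\mathcal A_s$, and

$$\big|\big(\mathcal V(\theta_s)\cap\mathcal V(\theta_t)\big)\setminus\mathcal V(\theta^*)\big|\le ck/\nu\le\eta k/J.$$

By Property 1, the point recorded on this path has at most $\eta k$ outliers outside $\mathcal V(\theta^*)$. Thus $v(\hat\theta)\le(1+\eta)k$. Since $k$ is an integer, (5) gives $h\le k$, and (2) follows.

Each net has size $\mathcal O(u)$. By Property 2, Step 4 examines $\mathcal O(u^p)$ sets, so the tree has $\mathcal O(u^{p(p+1)})$ nodes. At each node $|\mathcal S|=\mathcal O(u)$, and the ranges have $2p$ parameters. Theorem 1 and Properties 2 and 3 bound the work per node by $\mathcal O(Nu^{\mathcal O(p)})$. ■

### 3.4. A smaller tree for polyhedral regions

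For polyhedral regions it suffices to branch on a single member of the net, since restricting to one of its boundary hyperplanes lowers the dimension.

The nodes are now affine subspaces $F$, with root $\mathbb R^p$. At a node of dimension $d$, record $\theta_F=$ FINE$(\mathcal X,F)$. If $d\ge1$, put $\nu=\lceil2cp/\eta\rceil$ and compute a $(1/\nu)$-net $\mathcal A$ of $\mathcal V(\theta_F)$ for the ranges

$$\mathcal V(\theta_F)\cap\mathcal D\big(\theta,\ \theta+\lambda(\theta_F-\theta)\big),\qquad\theta\in F,\ \lambda\in\mathbb R. \tag{6}$$

The children are the sets $F\cap P$ of dimension $d-1$, where $P$ is the boundary of a defining halfspace of some $K_i$ with $i\in\mathcal A$. As before, return the best recorded point and the value (5).

**Theorem 3** For fixed $p$, polyhedral regions and $0<\eta\le1$, this deterministic heuristic is $(1+\eta)$-tight. It takes $\mathcal O(Nu^{p+1})$ time.

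**Proof** Let $F$ be a node of positive dimension, and let $\kappa=k(\mathcal X,F)$ be attained at $\theta^*\in F$. We claim that either $v(\theta_F)\le(1+c/\nu)\kappa$, or some child $F'$ has $k(\mathcal X,F')\le(1+c/\nu)\kappa$.

Since $v(\theta_F)\le c\kappa$, a range that misses $\mathcal A$ has at most $c\kappa/\nu$ members. If the range $\mathcal D=\mathcal D(\theta^*,\theta_F)$ misses $\mathcal A$, the first alternative holds.

Otherwise put $\theta(\lambda)=\theta^*+\lambda(\theta_F-\theta^*)$. For $i\in\mathcal D$, the values $\lambda\in[0,1]$ with $\theta(\lambda)\in K_i$ form an interval $[0,\lambda_i]$ with $\lambda_i<1$. Choose $e\in\mathcal A\cap\mathcal D$ with the least $\lambda_e$.

A datum that is an inlier at both ends of the segment is an inlier along all of it. Hence

$$\mathcal V(\theta(\lambda_e))\setminus\mathcal V(\theta^*)=\{i\in\mathcal D:\lambda_i<\lambda_e\}.$$

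This set is a range (6), and it misses $\mathcal A$ by the choice of $e$. Thus $v(\theta(\lambda_e))\le(1+c/\nu)\kappa$.

Some defining inequality of $K_e$ is tight at $\theta(\lambda_e)$ and violated just beyond it. Its hyperplane passes through $\theta(\lambda_e)$ and does not contain $F$. It therefore defines a child that contains $\theta(\lambda_e)$, which proves the claim.

At a node of dimension zero, $\theta_F$ is optimal for $F$. Applying the claim at most $p$ times, we find a recorded point whose number of outliers is at most

$$(1+c/\nu)^pk\le\exp(\eta/2)\,k\le(1+\eta)k.$$

Tightness follows from (5).

There are $\mathcal O(u^{p-d})$ nodes of dimension $d$. Each is cut out by at most $p$ hyperplanes, so FINE takes $\mathcal O(N)$ time there. The ranges (6) have $d+1$ parameters, so the net costs $\mathcal O(Nu^{d+1})$. Summing over $d$ gives the bound. ■

## 4. A heuristic for high dimensions

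We now let $p$ be arbitrary, and assume only that the regions are closed and convex. We access them through two operations. A *membership test* decides whether $\theta\in K_i$. A *fit* takes $\mathcal Q\subseteq\mathcal X$ and either reports that $\mathcal Q$ is infeasible, or returns the unique point $z(\mathcal Q)$ of least Euclidean norm in $K(\mathcal Q)$. In this section, all hidden constants are absolute.

We fit a family of samples with two properties. Each sample, taken alone, is an ordinary random sample, so its fit is unlikely to have many outliers. Jointly, the samples are arranged so that one of them is *certain* to be free of outliers when $k$ is small. The second property is what gives admissibility.

### 4.1. Samples indexed by walks

Let $n\ge4$ be a power of 4. The explicit Margulis–Gabber–Galil multigraph on $n$ vertices is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [18, Sec. 8]. Let $G_n$ be its ninth power. It has degree $2^{27}$, and its normalised nontrivial eigenvalues have absolute value below $1/3$.

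By the expander mixing lemma [18], if two vertex sets have no edge between them, the product of their densities is at most $1/9$. In particular, any set of at least $n/2$ vertices has at least $3n/4$ neighbours.

Fix positive integers $t$ and $\ell$. A *labelling* gives each datum $\ell$ vertices of $G_n$ in each of $t$ phases. For a walk $w=(w_1,\dots,w_t)$ in $G_n$, define

$$\mathcal R_w=\{i\in\mathcal X:\text{for some }j,\ w_j\text{ is a label of }i\text{ in phase }j\}.$$

**Lemma 2** For every labelling, if all the sets $\mathcal R_w$ are infeasible, then $k>n/(4\ell)$.

**Proof** Suppose $v(\theta^*)=k\le n/(4\ell)$. Let $Z_j$ be the set of labels that the outliers of $\theta^*$ carry in phase $j$, so that $|Z_j|\le n/4$. Let $W_j$ be the set of endpoints of walks $(w_1,\dots,w_j)$ with $w_s\notin Z_s$ for all $s\le j$.

We have $|W_1|\ge n/2$. The set $W_{j+1}$ consists of the neighbours of $W_j$ outside $Z_{j+1}$. Thus $|W_j|\ge n/2$ implies $|W_{j+1}|\ge3n/4-n/4=n/2$. Hence some walk $w$ has $w_j\notin Z_j$ for all $j\le t$. Then $\theta^*\in K(\mathcal R_w)$, so $\mathcal R_w$ is feasible. ■

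### 4.2. Quality of a single sample

**Lemma 3** Choose all labels independently and uniformly. For each fixed walk $w$,

$$\Pr\big[\mathcal R_w\text{ is feasible and }v(z(\mathcal R_w))>n\big]\le2^pe^{-\ell t/2}.$$

**Proof** First, every feasible $\mathcal Q$ has a subset $\mathcal Q_0$ of size at most $p$ with $z(\mathcal Q_0)=z(\mathcal Q)$. If $z(\mathcal Q)=0$, take the empty set. Otherwise apply Helly's theorem to the regions of $\mathcal Q$ and the open ball $\{\theta:\|\theta\|<\|z(\mathcal Q)\|\}$. Some $p+1$ or fewer of these sets have empty intersection. One of them must be the ball, and the others give $\mathcal Q_0$. Every set between $\mathcal Q_0$ and $\mathcal Q$ has the same fit.

The set $\mathcal R_w$ contains each datum independently with probability $q=1-(1-1/n)^{\ell t}$. We compare it with a sample of rate $q'=1-(1-1/(2n))^{\ell t}$. The function $x\mapsto1-(1-x)^{\ell t}$ is increasing and concave on $[0,1]$, so $q/2\le q'\le q$.

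Let $z$ be one of the finitely many possible fits. A sample $\mathcal R$ has fit $z$ exactly when $\mathcal R\cap\mathcal V(z)=\emptyset$ and $z(\mathcal R\setminus\mathcal V(z))=z$. These two events are independent. Writing $P_z(q)$ for the probability of the second, we have

$$\Pr\nolimits_q[z(\mathcal R)=z]=(1-q)^{v(z)}P_z(q).$$

A sample of rate $q'$ is obtained by keeping each member of a sample of rate $q$ with probability $q'/q\ge1/2$. The set $\mathcal Q_0$ belonging to $\mathcal Q=\mathcal R\setminus\mathcal V(z)$ survives with probability at least $2^{-p}$. Hence $P_z(q')\ge2^{-p}P_z(q)$.

Furthermore, $1-1/n\le(1-1/(2n))^2$ gives $(1-q)/(1-q')\le e^{-\ell t/(2n)}$. For $v(z)>n$ we conclude that

$$\Pr\nolimits_q[z(\mathcal R)=z]\le2^pe^{-\ell t/2}\,\Pr\nolimits_{q'}[z(\mathcal R)=z].$$

Summing over these $z$ proves the lemma. ■

### 4.3. Calculating the heuristic

Let $N\ge2$, let $t\ge\log_2N$ be an integer, and put $\ell=\lceil2p/t\rceil+58$.

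---

**Algorithm 3** Zero-error heuristic.

1. If $\mathcal X$ is feasible, return $h=0$ and $z(\mathcal X)$. Otherwise set $n\leftarrow4$.
2. Set $h\leftarrow\lceil n/(16\ell)\rceil$. If $n\ge N$, return $h$ and any $\theta$.
3. Draw a uniformly random labelling for $G_n$, and fit $\mathcal R_w$ for every walk $w$ with $t$ vertices.
4. If some feasible $\mathcal R_w$ has $v(z(\mathcal R_w))\le n$, return $h$ and $z(\mathcal R_w)$.
5. If every $\mathcal R_w$ is infeasible, set $n\leftarrow4n$ and go to Step 2. Otherwise go to Step 3.

---

**Theorem 4** For closed convex regions, Alg. 3 is $16\ell$-tight, where $16\ell=\mathcal O(1+p/t)$. Its output satisfies (2) whatever the random choices. In expectation it uses $2^{\mathcal O(t)}$ fits and membership tests, and $p\,2^{\mathcal O(t)}$ other operations.

**Proof** Step 1 is correct, so assume $k\ge1$. For $n=4$ we have $h=1\le k$. A larger $n$ is reached only after all samples were infeasible for $n/4$. Lemma 2 then gives $k>n/(16\ell)$, so again $h\le k$. Every returned estimate has at most $n\le16\ell h$ outliers. This proves (2).

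Step 3 is executed only when $n<N\le2^t$, so there are at most $2^{28t}$ walks. It is repeated for the same $n$ only if the event of Lemma 3 occurs for some walk. Since $\ell t/2\ge p+29t$, this has probability at most

$$2^{28t+p}e^{-(p+29t)}\le1/2.$$

Each of the $\mathcal O(\log N)$ values of $n$ thus needs at most two labellings in expectation. A walk costs one fit, $N$ membership tests, and $\mathcal O(N\ell t)=\mathcal O(N(p+t))$ other operations. ■

Taking $t=\lceil\log_2N\rceil$ gives the factor $\mathcal O(1+p/\log N)$ with polynomially many subproblems. For linear regression on rational data, each fit is a convex quadratic program, so the whole heuristic runs in expected polynomial time.

## 5. Results

We first state the consequence for tree search. As in [12], $l(\mathcal B)$ denotes the level of a basis. The quantity $l(\mathcal B)+h^*(\mathcal B)$ is then the least number of data that must be removed, given that the violators of $\mathcal B$ are removed.

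**Corollary 1** Assume pseudoconvex residuals and non-degenerate data, as in [12]. With an $\alpha$-tight heuristic, the A* search of [12] returns a maximum consensus set. Every basis $\mathcal B$ that it retrieves satisfies $l(\mathcal B)+h^*(\mathcal B)\le\alpha k$.

**Proof** The search is optimal for every admissible heuristic [12, Theorem 1]. As in the proof of that theorem, the queue always holds a basis on a path to an optimal one, and its priority is at most $k$. A retrieved basis therefore has $l(\mathcal B)+h(\mathcal B)\le k$. The claim follows from $h^*(\mathcal B)\le\alpha h(\mathcal B)$ and $\alpha\ge1$. ■

Table 1 compares the guarantees. We report no experiments.

| Method | Setting | Factor | Type | Cost |
|---|---|---|---|---|
| $h_{ins}$ [12] | pseudoconvex, any $p$ | $p+1$ | deterministic | $\mathcal O(pk)$ support set updates |
| Matoušek [21] | LP-type, fixed $p$ | $1$ | exact | $\mathcal O(Nk^{p+1})$ |
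| Aronov and Har-Peled [4] | halfspaces, fixed $p$ | $1+\eta$ | Monte Carlo | $\mathcal O(N(\eta^{-2}\log N)^{p+1})$ |
| Theorem 2 | simple, fixed $p$ | $1+\eta$ | deterministic | $\mathcal O(Nu^{\mathcal O(p^2)})$ |
| Theorem 3 | polyhedral, fixed $p$ | $1+\eta$ | deterministic | $\mathcal O(Nu^{p+1})$ |
| Theorem 4 | closed convex, any $p$ | $\mathcal O(1+p/\log N)$ | zero-error | $N^{\mathcal O(1)}$ expected fits |

Table 1. Bounds on the number of outliers, with $u=\eta^{-1}\log_2(2/\eta)$. The methods of [4, 21] have faster variants in low dimensions.

## 6. Conclusions

We showed that admissibility does not require a loss of $p+1$. In fixed dimension, with convex regions of bounded complexity, any constant factor above one is attainable in deterministic linear time. In unrestricted dimension, with closed convex regions, the factor $\mathcal O(1+p/\log N)$ is attainable without error using a polynomial expected number of fits. In both cases a single evaluation yields an estimate with a guaranteed optimality gap, even if the search is never run to completion.

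Our theorems concern the tightness and cost of the heuristic. They do not improve the worst-case number of nodes in the exact search, and the constants would have to be reduced greatly for practical use. We do not know whether Theorem 4 can be made deterministic, or whether the exponent $\mathcal O(p^2)$ in Theorem 2 can be lowered to $\mathcal O(p)$ for curved regions.
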